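# The Cost of Inheriting from the Best-Fitting Expert in Gaussian Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Mixture-of-Experts (MoE) models for continual learning freeze trained experts and start each new expert from a frozen parent. A natural way to improve this inheritance is to prefer parents that fit the current data. We determine what such a preference can achieve on one noiseless linear task with standard Gaussian features in dimension $d$. Batches have size $s$, experts are frozen after $b$ batches, and the $j$-th best-fitting expert becomes the parent with probability at most $k/j$. For large $d$, $s\ge\log^6d$, $bs\le d/4$ and $e^{-d}\le\epsilon\le1/2$, the optimal number of batches needed to reach error $\epsilon$ from one expert of error $1$ is, with high probability,
$$\Theta\!\left(\frac ds\Big(1+\sqrt{\frac{d}{kbs^2}}\Big)\log\frac1\epsilon\right).$$
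The lower bound holds for every expansion trigger, even one that knows the ground truth. In this range, with $b=1$, loss-threshold expansion from the best-fitting parent creates $\Omega(d^{3/2}s^{-2}\log(1/\epsilon))$ experts, whereas copying the newest expert needs $\mathcal O(ds^{-1}\log(1/\epsilon))$. For $s=d-1$ and $b=1$, we also show that expanding in every round from the parent with the smallest update has positive probability of never bringing the error below $1/2$.

## 1 Introduction

A continual learning (CL) system must acquire new tasks while keeping old ones. Dynamic MoE models pursue both goals by adding experts over time. Anonymous (2027) formalizes this design for linear regression. Trained experts are frozen, a new expert is added when every frozen one has large loss, and the new expert inherits the parameters of a parent chosen by the gate. That work credits inheritance with fast adaptation, and its error bounds contain terms that decay geometrically in the number of updates an expert receives.

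Those bounds leave open how many updates accumulate along one line of descent. Freezing keeps every parent in the pool, where it competes with its own descendants. Whenever an old ancestor wins, the new expert discards the progress made since that ancestor was frozen.

One might expect a better gate to remove this waste. The expansion test already evaluates every frozen expert on the current batch, so the best-fitting parent is available at no extra cost. We prove that this choice can be polynomially slower than ignoring the losses altogether. The obstruction appears on a single task without label noise, where task interference plays no role.

Our first two results assume Gaussian features, large $d$, $s\ge\log^6d$, $bs\le d/4$ and $e^{-d}\le\epsilon\le1/2$.

- We find the optimal adaptation time, up to absolute constants, among rules that select the $j$-th best-fitting parent with probability at most $k/j$. These rules can match uninterrupted training exactly when $kbs^2=\Omega(d)$.
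- We deduce a lower bound on the number of experts created by threshold expansion. For the best-fit gate, we locate the freezing time that removes the slowdown up to a factor $\mathcal O(\log^2d)$.
- For $s=d-1$ and $b=1$, we show that expanding in every round from the parent with the smallest update can stall forever. No vanishing bound on expected error holds for that rule.

## 2 Related Work

**Continual Linear Regression.** Fitting successive batches with minimum-norm updates is a block Kaczmarz method (Evron et al., 2022). With Gaussian features, one update multiplies the expected squared error on a fixed task by $1-s/d$ (Lin et al., 2023; see also Rebrova & Needell, 2021). This gives the benchmark of order $(d/s)\log(1/\epsilon)$ batches. OpenAI (2026) proves an $\Omega(d\log(1/\epsilon))$ sample lower bound for learners with $\mathcal O(d^2)$ bits of memory. Our bound concerns a different class of learners, allows unlimited memory, and can be polynomially larger.

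**MoE in CL.** Li et al. (2025) analyze a fixed pool trained with a locality loss and a load-balancing loss. Anonymous (2027), the closest work, adds expansion, freezing and inheritance. Oda (2026) studies deferring expansion through sequential tests. We know of no earlier lower bound for inheritance that exceeds the single-model benchmark.

**Selection among Stored Models.** Starting from a model that performs well on current data is common in modular CL (Veniat et al., 2020) and population-based training (Jaderberg et al., 2017). Yang et al. (2026) study the optimism caused by reusing screening data for inheritance. Our bound instead comes from repeated competition among correlated relatives.

**Probabilistic Tools.** We count lines of descent by Kesten's (1987) method for diffusion-limited aggregation. Its required input, a bound on the probability of growth at a given site, is our main technical result. We remove a small moving barrier by a Gaussian change of measure, an idea used for persistence problems by Aurzada & Dereich (2013). The stalling example is inspired by the online nearest-neighbor graph (Penrose & Wade, 2008).

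## 3 Problem Setting and Inheritance Rules

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.1 Adaptation to a Linear Regression Task

**Data.** Fix a ground truth $w^*\in\mathbb R^d$. Round $t$ supplies an independent matrix $X_t\in\mathbb R^{d\times s}$ with independent standard Gaussian entries, together with $y_t=X_t^\top w^*$. Put $r=s/d$, and let $P_t$ be the orthogonal projection onto the column space of $X_t$.

**Experts.** We identify an expert $w$ with $x=w-w^*$. Its *error* is $\|x\|^2$, which equals its population mean squared error (MSE). The minimum-norm update that fits batch $t$ is
$$x\longmapsto x-P_tx.\tag{1}$$
The initial pool consists of at most $d$ fixed experts, called *roots*, each of error at least $1$.

Anonymous (2027) also places one column parallel to $w^*$ in each batch. If the root error vectors are orthogonal to $w^*$, all later ones are too. That model then reduces to ours in $(w^*)^\perp$, with one dimension and one column fewer and a rescaled MSE.

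### 3.2 Expansion, Inheritance and Freezing

**Phases.** Rounds are grouped into phases of length $b\ge1$. After seeing the first batch of a phase, the rule either skips the phase or selects a parent from the pool. In the latter case, a copy of the parent is updated by (1) on all $b$ batches, frozen, and added to the pool. The decision may be randomized and may depend on the entire past and on $w^*$. The *depth* of an expert is its number of ancestors.

**Scores.** Fit on the first batch $X$, with projection $P$, is measured by $S(x)=x^\top Ax$. We fix either of the choices
$$A=XX^\top/s\qquad\text{or}\qquad A=P/r.\tag{2}$$
The first gives the batch MSE. The second gives the rescaled squared norm of the update, whose size the locality loss penalizes. Both scores can be computed from the data. The *rank* $R(x)$ is the number of experts in the pool with score at most $S(x)$.

**Selective Rules.** For an integer $k\ge1$, a rule is *$k$-selective* if, given the past and the first batch, it selects each expert $x$ with probability
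$$\pi(x)\le k/R(x).\tag{3}$$
The following gates satisfy (3) with any expansion trigger.

1. Any gate for which $S(x')\le S(x)$ implies $\pi(x')\ge\pi(x)$ is $1$-selective. This includes best-fit selection with ties split evenly, softmax of the negative score at any temperature, and uniform load balancing.
2. Any choice among the experts of rank at most $k$ is $k$-selective.
3. Sampling from any softmax whose logits differ by at most $\log k$ is $k$-selective.

**Metric.** The *adaptation time* $T_\epsilon$ is the first phase after which some expert has error at most $\epsilon$. A lower bound on $T_\epsilon$ therefore applies to every way of selecting one expert at test time.

Except in Section 5.3, we assume
$$d\ge d_0,\qquad s\ge\log^6d,\qquad bs\le d/4,\qquad e^{-d}\le\epsilon\le1/2,\tag{4}$$
where $d_0$ is a sufficiently large absolute constant. We write
$$\ell=\log d,\qquad L=\log\frac1\epsilon,\qquad \lambda=s\sqrt{\frac bd},\qquad T^*=\frac{L}{br}\Big(1+\frac1{\lambda\sqrt k}\Big).$$
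Note that $\lambda^2=sbr$. Since $bT^*\le2d^{5/2}$, it suffices to study the first $H=d^3$ rounds.

## 4 Analysis of Parent Selection

We first show that no rule can substantially distort the geometry of a line of descent (Section 4.1). We then use this geometry to determine how often an expert outranks its ancestors (Section 4.2).

### 4.1 Inherited Updates Are Nearly Orthogonal

**Lemma 4.1.** *(One Batch) Assume (4), and let $A$ be either matrix in (2).*

*(i) For fixed $x,x'$ and $0<\delta\le1$,*
$$\mathbb P\big(|x^\top Ax'-\langle x,x'\rangle|>\delta\|x\|\|x'\|\big)\le4e^{-cs\delta^2}.$$

*(ii) For a fixed unit vector $x$, one can use independent auxiliary randomness to write $Ax=\alpha x+\beta g$, where $g\sim\mathcal N(0,I_d)$. With probability at least $1-Ce^{-cs}$,*
$$|\alpha|\le4,\qquad \tfrac12\le\beta\sqrt s\le2,\qquad \Big\|\frac{Ax}{\|Ax\|}-\frac g{\sqrt d}\Big\|\le17\sqrt r.$$

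Appendix A contains the proof. The scalars $\alpha,\beta$ need not be independent of $g$.

The *path* of an expert is the sequence of all updates leading from its root to it, with $b$ updates per generation. Call the expert *regular* if its path has two properties.

- **(R1)** Every update $x\mapsto x-v$ satisfies $\|v\|^2/(r\|x\|^2)\in[1-\ell^{-2},1+\ell^{-2}]$.
- **(R2)** For every $j$ consecutive updates, the matrix $U\in\mathbb R^{d\times j}$ of their directions $v/\|v\|$ satisfies $\big|\|Uz\|-\|z\|\big|\le18\sqrt{jr}\,\|z\|$ for all $z\in\mathbb R^j$.

**Lemma 4.2.** *(Regular Paths) Under (4) and any rule, with probability at least $1-d^{-2}$ every expert created in the first $H$ rounds is regular.*

Appendix B gives the proof, which allows a parent to be chosen using the batch that then updates it. By (R1) and Pythagoras, a regular expert $x$ of depth $D$ satisfies
$$e^{-2brD}\le\|x\|^2/\|x_{\rm root}\|^2\le e^{-0.9brD}.\tag{5}$$
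Thus adaptation is governed by how quickly depth grows.

### 4.2 Competition between an Expert and Its Ancestors

**Proposition 4.3.** *(Rank among Ancestors) Assume (4). Fix a regular expert of depth $D\le H/b$ and draw a fresh batch. Let $N$ count the expert and those of its ancestors whose score is at most its own. For every integer $k\ge1$:*

*(a) $\mathbb P(N\le k)\ge c\min\{1,\lambda\sqrt k\}$.*

*(b) If $D\ge\lambda^{-2}$, then $\mathbb P(N\le k)\le C\lambda\sqrt k$.*

*(c) If $\lambda>\ell$, then $\mathbb P(N>1)\le d^{-5}$.*

Appendix C proves this by making the following picture precise. A recent ancestor, $i$ generations back, is worse by a relative amount of about $ibs/d$. One batch measures that difference with noise of order $\sqrt{ib/d}$. Read backward, the scores behave like a Gaussian random walk with drift of order $\lambda$. The descendant wins only if this walk stays positive, which has probability of order $\lambda$ when $\lambda$ is small.

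## 5 Analysis of Adaptation Time and Expert Count

### 5.1 Optimal Adaptation Time

Define the *patient rule* as follows: expand from the newest expert if its rank is at most $k$, and otherwise skip the phase. This rule is $k$-selective and does not use $w^*$.

**Proposition 5.1.** *(Matching Bounds) There are absolute constants $c,C>0$ such that, under (4), the following hold for every integer $k\ge1$.*

*(1) From any pool of at most $d$ roots of error at least $1$, every $k$-selective rule satisfies*
$$\mathbb P(T_\epsilon>cT^*)\ge1-1/d.$$

*(2) From one root of error $1$, with probability at least $1-1/d$, the patient rule has $T_\epsilon\le CT^*$ and creates at most $2L/(br)$ experts by that time.*

The proof appears in Appendix D. Measured in rounds, the slowdown relative to uninterrupted training has order
$$1+\sqrt{d/(kbs^2)}.$$
This gives an exchange rate between three design choices. Doubling the batch size has the same effect on the slowdown as quadrupling either the freezing time $b$ or the shortlist length $k$.

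### 5.2 The Cost of Threshold Expansion

The trigger of Anonymous (2027) expands whenever every frozen expert has batch MSE at least a given threshold. Set this threshold to $\epsilon/2$, and let $M_\epsilon$ be the number of experts created by phase $T_\epsilon$.

**Proposition 5.2.** *(Expert Count) Assume (4), use this trigger, and start from one root of error $1$. Each statement holds with probability at least $1-2/d$.*

*(1) For any given $k$-selective gate, $M_\epsilon\ge cT^*$.*

*(2) For the best-fit gate, if $bs^2>d\log^2d$, then $M_\epsilon\le2L/(br)$.*

See Appendix E for the proof. For example, take $b=1$ and $s=\lceil d^{1/4}\rceil$. Best-fit inheritance creates $\Omega(dL)$ experts for a single task. By (5), always copying the newest expert needs only $\mathcal O(d^{3/4}L)$.

### 5.3 Best-Fit Inheritance Can Stall

The guarantees of Anonymous (2027) are stated in expectation, so rare failures also matter. Such a failure can be permanent even when each batch determines all but one direction of $w^*$.

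**Proposition 5.3.** *(Permanent Stalling) Let $d\ge2$, $s=d-1$ and $b=1$, and start from one root of error $1$. In every round, expand from an expert minimizing $\|P_tx\|$. With some probability $p_d>0$, every expert ever created has error at least $1/2$.*

Appendix F contains the proof. The expected error of the best expert therefore remains at least $p_d/2$ forever. On the same data, copying the newest expert gives expected error exactly $d^{-t}$ after $t$ rounds.

## 6 Conclusion

Frozen ancestors compete with their descendants, and a preference for good current fit turns this competition into slower adaptation. Under (4), we determined the optimal rate of selective inheritance up to constants. The slowdown is avoidable exactly when $kbs^2=\Omega(d)$.

**Limitations.** We use isotropic Gaussian features and a fixed freezing time, in place of the specialization test of Anonymous (2027). We do not claim that the trained linear top-1 gate of that work is selective with small $k$. The upper bound in Proposition 5.1 uses the patient trigger, and threshold expansion may be slower still. Proposition 5.3 gives no useful numerical bound on $p_d$.

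## A Proof of Lemma 4.1

*Proof.* For a unit vector $x$, put $a=x^\top Ax$. For the first score, $sa\sim\chi_s^2$. For the second, $ra\sim\mathrm{Beta}(s/2,(d-s)/2)$. The chi-square tail bound and Lemma 2.2 of Dasgupta & Gupta (2003) give, respectively,
$$\mathbb P(|a-1|>\delta)\le2e^{-cs\delta^2},\qquad0<\delta\le1.$$
Normalize $x,x'$ and apply this to the directions of $x+x'$ and $x-x'$. Polarization gives (i).

For (ii), rotational invariance gives $Ax=ax+\zeta z$, where $\zeta>0$ and $z$ is uniform on the unit sphere of $x^\perp$. For the first score, conditioning on $X^\top x$ gives $\zeta^2=a\tilde\chi^2/s$, with $\tilde\chi^2\sim\chi^2_{d-1}$. For the second, $A^2=A/r$ gives $\zeta^2=a(1-ra)/r$.

Draw $\gamma\sim\mathcal N(0,1)$ and $\chi\sim\chi_{d-1}$ independently of each other and of $A$. Set
$$g=\gamma x+\chi z,\qquad\beta=\zeta/\chi,\qquad\alpha=a-\beta\gamma.$$
Then $g$ is standard Gaussian and $Ax=\alpha x+\beta g$. Outside an event of probability $Ce^{-cs}$,
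$$a,\ \chi^2/d,\ \tilde\chi^2/d\in[0.9,1.1],\qquad|\gamma|\le\sqrt s,\qquad\big|\|g\|-\sqrt d\big|\le\sqrt s.$$
Since $r\le1/4$, both formulas for $\zeta$ give $\beta\sqrt s\in[1/2,2]$. Hence $|\alpha|\le4$.

Finally, $Ax$ is a positive multiple of $g'=g+(\alpha/\beta)x$, and $\|g'-g\|\le8\sqrt s$. Therefore
$$\Big\|\frac{g'}{\|g'\|}-\frac g{\sqrt d}\Big\|\le\frac{\big|\|g'\|-\sqrt d\big|+\|g'-g\|}{\sqrt d}\le17\sqrt r.\qquad\square$$

## B Proof of Lemma 4.2

*Proof.* Give each root its own label, and label every updated vector, frozen or not, by the round that produced it. If a round produces no vector, assign a fixed unit vector to its label. There are at most $2H$ labels, and all these vectors are nonzero almost surely.

For each label $t'$ and each later round $t\le H$, condition on everything before round $t$. Apply Lemma 4.1 with $A=P_t/r$ to the normalized vector labelled $t'$, whether or not the rule selects it. This gives a vector $g_{t',t}$ that is standard Gaussian given the past. We include its auxiliary randomness in round $t$.

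Take $\delta=\ell^{-2}$ in part (i). A union bound over all pairs shows that, except with probability $CH^2e^{-c\ell^2}$, every actual update satisfies (R1) and has direction within $17\sqrt r$ of the corresponding $g_{t',t}/\sqrt d$.

Fix a label $t_0$ and later rounds $t_1<\dots<t_j$. By successive conditioning,
$$G=[g_{t_0,t_1},g_{t_1,t_2},\dots,g_{t_{j-1},t_j}]$$
has independent standard Gaussian entries. The Gaussian singular value inequality (Davidson & Szarek, 2001, Theorem II.13) states that, with probability at least $1-2e^{-u^2/2}$,
$$\big|\|Gz\|-\sqrt d\,\|z\|\big|\le(\sqrt j+u)\|z\|\quad\text{for all }z.$$
For $j>d$, the upper estimate follows by transposition and the lower estimate is vacuous.

Take $u=\sqrt{js}/2\ge\sqrt j$. The total failure probability over all sequences is at most $\sum_{j\ge1}2(2H)^{j+1}e^{-js/8}$. Along an actual path, $\|U-G/\sqrt d\|_F\le17\sqrt{jr}$, so (R2) follows. Under (4), the two failure probabilities sum to at most $d^{-2}$. $\square$

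## C Proof of Proposition 4.3

*Proof.* Read the path backward as $x_0,x_1,\dots,x_{bD}$, and rescale so that $\|x_0\|=1$. The ancestors are $x_b,x_{2b},\dots,x_{bD}$. Put $v_j=x_j-x_{j-1}$. By (1), $v_j\perp x_{j-1}$. Define
$$B_i=x_{bi}-x_0,\qquad\tau_i=\|x_{bi}\|^2-1=\sum_{j\le bi}\|v_j\|^2.$$
By (R1), $\tau_i\ge0.9\,ibr$. Let $n=\min\{D,\lfloor\ell^2/\lambda^2\rfloor\}$. Then $n\le d$ and $nbr\le\ell^2/s\le\ell^{-4}$.

**Step 1: Distant ancestors lose.** Let $n<i\le D$. Then $s\tau_i\ge0.9\,i\lambda^2\ge0.9\ell^2$.

If $\tau_i\ge1/2$, Lemma 4.1(i) gives $S(x_{bi})\ge1.35>1.1\ge S(x_0)$, except with probability $Ce^{-cs}$.

If $\tau_i<1/2$, then $ibr<1$, so (R2) gives $\|B_i\|\le19\sqrt{\tau_i}$. Also $\|x_{bi}+x_0\|\le2.3$, and
$$S(x_{bi})-S(x_0)=B_i^\top A(x_{bi}+x_0),\qquad\langle B_i,x_{bi}+x_0\rangle=\tau_i.$$
Lemma 4.1(i) with $\delta=\sqrt{\tau_i}/50$ shows that this score difference is positive, except with probability $4e^{-c\ell^2}$.

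Thus, outside an event of probability $d^{-5}$, no index $i>n$ contributes to $N$. If $\lambda>\ell$, then $n=0$, which proves (c). This also proves (a) when $k>n$. If $n=0$ and $D\ge\lambda^{-2}$, then $\lambda>\ell$ and (b) is trivial. We may now assume $n\ge1$.

**Step 2: Recent scores follow a random walk.** For $j\le bn$, (R1) gives $1\le\|x_j\|^2\le e^{2nbr}\le1+3\ell^{-4}$. Hence $\|v_j\|^2/r\in[1-2\ell^{-2},1+2\ell^{-2}]$. By (R2), the Gram matrix of $(v_j/\sqrt r)_{j\le bn}$ has spectrum in $[1-\eta,1+\eta]$, where $\eta=40\ell^{-2}$. The same bounds hold for the Gram matrix $\Gamma$ of the normalized block sums
$$h_i=\frac{x_{bi}-x_{b(i-1)}}{\sqrt{br}},\qquad1\le i\le n.$$
Both $\tau_i$ and $\|B_i\|^2$ consequently lie in $ibr[1-\eta,1+\eta]$. Since $\tau_i=2\langle x_0,B_i\rangle+\|B_i\|^2$, we get $|\langle x_0,B_i\rangle|\le\eta\,ibr$.

Write $Ax_0=\alpha x_0+\beta g$ as in Lemma 4.1(ii). Then
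$$S(x_{bi})-S(x_0)=2\beta\langle g,B_i\rangle+2\alpha\langle x_0,B_i\rangle+B_i^\top AB_i.$$
Except with probability $Cde^{-cs}$, we have $2\beta\sqrt s\in[1,4]$, and the last two terms sum to a value in $[ibr/2,2ibr]$ for every $i\le n$.

The vector $\xi=\Gamma^{-1/2}(\langle g,h_i\rangle)_{i\le n}$ is standard Gaussian. Put $W_i=\xi_1+\dots+\xi_i$. Since $\|\Gamma^{1/2}-I\|\le\eta$, the variable $\langle g,B_i\rangle/\sqrt{br}-W_i$ is centered Gaussian with variance at most $\eta^2i$. Its absolute value exceeds $\sqrt i/\ell$ with probability at most $2e^{-\ell^2/3200}$.

Therefore, outside an event of probability $d^{-5}$, for all $1\le i\le n$,
$$W_i+\frac{\lambda i}8-\frac{\sqrt i}\ell\ \le\ \frac{S(x_{bi})-S(x_0)}{2\beta\sqrt{br}}\ \le\ W_i+2\lambda i+\frac{\sqrt i}\ell.\tag{6}$$

**Step 3: The square-root term costs a constant.** Define $f\in\mathbb R^n$ by $f_i=(\sqrt i-\sqrt{i-1})/\ell$. Then $\|f\|^2\le\ell^{-2}\sum_{i\le d}1/i\le2/\ell$. The density of $\xi+f$ relative to $\xi$ is $\exp(\langle f,\xi\rangle-\|f\|^2/2)$. Its $L^\ell$ norm is $\exp((\ell-1)\|f\|^2/2)\le e$. For every Borel set $E$, Hölder's inequality gives
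$$\mathbb P(\xi+f\in E)\le e\,\mathbb P(\xi\in E)^{1-1/\ell}\le e^6\max\{\mathbb P(\xi\in E),d^{-5}\}.\tag{7}$$

**Step 4: Proof of (a).** Suppose $k\le n$. Let $E$ be the set of $\xi$ for which the left side of (6) is positive for all $k\le i\le n$. Outside the two exceptional events, $\xi\in E$ implies $N\le k$.

Now $\xi+f\in E$ means that $W_i+\lambda i/8>0$ for these indices. Embed $W$ in a Brownian motion. A Brownian motion with drift $\mu>0$, started at $a>0$, never reaches zero with probability $1-e^{-2\mu a}$. Hence
$$\mathbb P(\xi+f\in E)\ge\mathbb P(W_k\ge\sqrt k)\big(1-e^{-\lambda\sqrt k/4}\big)\ge c\min\{1,\lambda\sqrt k\}.$$
Since $\lambda\ge d^{-1/2}$, this is much larger than $d^{-5}$. Apply (7) and subtract the two exceptional probabilities to obtain (a).

**Step 5: Proof of (b).** We may assume $k\le\lambda^{-2}/2$, since otherwise the claim is trivial. Put $m=\lceil\lambda^{-2}\rceil$, so that $2k\le m\le n$. Let
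$$V_i=W_i+2\lambda i,\qquad Q=\#\{1\le i\le m:V_i\le0\}.$$
When (6) holds and $N\le k$, its right side is nonpositive for fewer than $k$ indices. By (7),
$$\mathbb P(N\le k)\le e^6\,\mathbb P(Q<k)+Cd^{-5}.\tag{8}$$
Sparre Andersen's identity for sums of independent, identically distributed increments (Feller, 1971, Section XII.8) states that
$$\mathbb P(Q=j)=\mathbb P(V_1,\dots,V_j\le0)\,\mathbb P(V_1,\dots,V_{m-j}>0).\tag{9}$$

For a Gaussian walk with unit step variance and drift $\mu\ge0$, let $p_j(\mu)$ be the probability that its first $j$ partial sums are positive, with $p_0(\mu)=1$. By reversing the increments, this is also the probability of a strict record at time $j$. After a record, the next step raises the maximum by at least $(2\pi)^{-1/2}$ in expectation. By Doob's inequality, the expected maximum up to time $j+1$ is at most $2\sqrt{j+1}+\mu(j+1)$. Since $p_j(\mu)$ is nonincreasing in $j$,
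$$p_j(\mu)\le\frac1{j+1}\sum_{i=0}^jp_i(\mu)\le C\big((j+1)^{-1/2}+\mu\big).$$

The first factor in (9) is at most $p_j(0)$. For $j<k\le m/2$, the second is $p_{m-j}(2\lambda)\le C\lambda$. Thus
$$\mathbb P(Q<k)\le C\lambda\sum_{j<k}(j+1)^{-1/2}\le C\lambda\sqrt k.$$
Together with (8), this proves (b). $\square$

## D Proof of Proposition 5.1

*Proof of (1).* Put $D_0=L/(2br)$. By (5), a regular expert of error at most $\epsilon$ has depth at least $D_0$. Depth grows by at most one per phase. If $\lambda\sqrt k\ge1$, then $T^*\le4D_0$, and Lemma 4.2 proves the claim with any $c<1/4$.

Suppose $\lambda\sqrt k<1$. Condition on the past at the start of a phase, and fix a regular expert of depth at least $\lambda^{-2}$. All its ancestors remain in the pool, so $R\ge N$. By (3) and Proposition 4.3(b), it is selected with probability at most
$$\mathbb E\min\{1,k/N\}\le\mathbb P(N\le k)+\sum_{i\ge0}2^{-i}\,\mathbb P(N\le2^{i+1}k)\le C_1\lambda\sqrt k=:q.$$

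Here $\lambda<1$ and $D_0=\frac12Ls\lambda^{-2}\ge\frac s3\lambda^{-2}$. Set $J=\lfloor D_0/2\rfloor$. Then
$$J\ge s/7,\qquad D_0-J\ge\lambda^{-2}>1,\qquad T^*\le10J/(\lambda\sqrt k).$$

Let $T=\lfloor cT^*\rfloor$. Suppose that a regular expert of error at most $\epsilon$ exists by phase $T$. Its last $J$ generations give phases $a_0<a_1<\dots<a_J\le T$ with the following property. For each $1\le i\le J$, the expert created in phase $a_{i-1}$ is regular, has depth at least $\lambda^{-2}$, and is selected in phase $a_i$.

For fixed $a_0,\dots,a_J$, regularity and depth are known before the relevant selection. Successive conditioning therefore bounds the probability of this property by $q^J$. The union over all sequences has probability at most
$$T\binom TJq^J\le T\Big(\frac{eTq}J\Big)^J\le T(10ecC_1)^J.$$
For $c\le1/(10e^2C_1)$, this is at most $d^3e^{-s/7}$. Adding the failure probability of Lemma 4.2 proves (1).

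*Proof of (2).* Under the patient rule, the pool is a single line of descent, so the newest expert has $R=N$. Put
$$D_1=\lceil L/(0.9br)\rceil\le2L/(br).$$
On the event of Lemma 4.2, inequality (5) shows that $D_1$ expansions within the first $H$ rounds suffice.

Call a phase *successful* if it expands or if the newest expert at its start is irregular. If $\lambda>\ell$, Proposition 4.3(c) shows that the first $D_1$ phases are all successful, except with probability $D_1d^{-5}\le d^{-2}$.

If $\lambda\le\ell$, then $D_1\ge Ls\lambda^{-2}\ge\ell^4/2$. By Proposition 4.3(a), each phase is successful with conditional probability at least $p=c\min\{1,\lambda\sqrt k\}$. The number of successes in $\lceil2D_1/p\rceil\le CT^*$ phases therefore dominates a binomial variable of mean at least $2D_1$. By Chernoff's bound, it is below $D_1$ with probability at most $e^{-D_1/4}\le d^{-2}$.

On the event of Lemma 4.2, every one of these successes is an expansion. In both cases the total failure probability is at most $2d^{-2}\le1/d$. $\square$

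## E Proof of Proposition 5.2

*Proof.* Apply Lemma 4.1(i) to each of the first $H$ batches and each expert already in the pool when it arrives. With probability at least $1-d^{-2}$, every such batch MSE is at least half the expert's error. Within this horizon, the trigger then fires in every phase up to and including $T_\epsilon$. Statement (1) follows from Proposition 5.1(1).

For (2), we have $\lambda>\ell$. While the pool is a single regular line of descent, Proposition 4.3(c) makes the newest expert the unique best fit, except with conditional probability $d^{-5}$. Take a union bound over $D_1$ phases and use Lemma 4.2. With probability at least $1-3d^{-2}$, every phase up to $\min\{T_\epsilon,D_1\}$ extends this line by a regular expert. By (5), $M_\epsilon\le D_1\le2L/(br)$. $\square$

## F Proof of Proposition 5.3

*Proof.* Constants in this proof may depend on $d$. The kernels $\theta_t=\ker X_t^\top$ are independent uniform lines through the origin. The expert $x_t$ created in round $t$ lies on $\theta_t$ and has norm at most $1$. Let $\theta_0$ be the line through the root $x_0$.

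Measure the distance $\rho$ between lines by the sine of their angle. A ball of radius $a\le1$ has uniform measure between $ca^s$ and $Ca^s$. The norm of the update in round $t$ is
$$u_t=\min_{i<t}\|x_i\|\rho(\theta_i,\theta_t)\le\min_{i<t}\rho(\theta_i,\theta_t),\tag{10}$$
and the child's error is its parent's error minus $u_t^2$.

**Step 1: The pool can spread without learning.** Fix $\delta>0$. Take a curve of finite length that starts at $\theta_0$ and visits a finite $\delta/2$-net of the space of lines. Subdivide it, keeping the net points, so finely that the squared step lengths sum to less than $1/4$. Let $K$ be the number of steps.

With positive probability, $\theta_1,\dots,\theta_K$ are close enough to these subdivision points that they form a $\delta$-net and satisfy $\sum_{t\le K}\rho(\theta_{t-1},\theta_t)^2<1/4$. Call this event $E_\delta$. On $E_\delta$, (10) shows that all experts created by round $K$ have error at least $3/4$, and that $u_t\le\delta$ for every $t>K$.

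**Step 2: Later lines of descent are short.** Put $\phi_n=\theta_{K+n}$ for $n\ge1$, and let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Let $\rho_j$ be the covering radius of $\{\phi_n:n<2^j\}$, with $\rho_0=1$. Let $m_j$ be the greatest length of an increasing sequence in $I_j$ whose consecutive lines are within distance $2\rho_j$. These variables are independent of $E_\delta$, and their joint law does not depend on $\delta$ or $K$.

Set $a_j=\kappa(j2^{-j})^{1/s}$. For large $j$, a union bound over an $a_j/2$-net gives
$$\mathbb P(\rho_j>a_j)\le Ca_j^{-s}\exp(-c\,2^ja_j^s).$$
This is summable for a sufficiently large constant $\kappa$.

The expected number of increasing sequences of length $m+1$ in $I_j$, with consecutive distances at most $2a_j$, is at most
$$\binom{2^j}{m+1}(Ca_j^s)^m\le2^j\frac{(C'j)^m}{m!}.$$
For $m=\lceil C''j\rceil$ with $C''$ large, this is at most $2^{-j}$. By Borel–Cantelli, almost surely $\rho_j\le a_j$ and $m_j\le\lceil C''j\rceil$ for all large $j$. Hence $\sum_jm_j\rho_j^2<\infty$ almost surely.

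By dominated convergence, we can fix $\delta$ so small that
$$\sum_{j\ge0}m_j\min\{\delta,\rho_j\}^2\le1/4\tag{11}$$
holds with probability at least $1/2$.

**Step 3: The error stays large.** Assume $E_\delta$ and (11). Suppose that all experts created before round $t>K$ have error at least $1/2$. Trace the ancestry of $x_t$, including $x_t$ itself, back to an expert present at round $K$.

A member created in round $K+n$, with $n\in I_j$, has update norm at most $\min\{\delta,\rho_j\}$ by (10). Its parent has norm at least $1/2$, so their lines are within distance $2\rho_j$. At most $m_j$ members of the ancestry therefore have indices in $I_j$. It follows that
$$\|x_t\|^2\ge\frac34-\sum_{j\ge0}m_j\min\{\delta,\rho_j\}^2\ge\frac12.$$
Induction on $t$ proves the claim, with $p_d\ge\mathbb P(E_\delta)/2>0$. $\square$
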